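\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{One Feature at a Time: A Simple Proof of
Johnson-Lindenstrauss-type Guarantees for Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distance-preservation guarantees of Lim and Durrant for the
random subspace method, which they deduce from the inequalities of Hoeffding
and Serfling. We give a self-contained proof with the same constants, including
the finite-population correction. It is a short induction on the number of
retained features, using Markov's inequality and the fact that $4u(1-u)\le 1$.
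It needs no moment generating function, no martingale and no comparison with
independent sampling. One correction to the original statements is unavoidable:
regularity must be assumed of the differences between the data points, which is
how the original proof uses it. We give a counterexample to the printed version,
and an additive guarantee that does hold under the printed hypothesis.
\end{abstract}

\section{Introduction}
The random subspace method (RS) of Ho \cite{ho} compresses $d$-dimensional data
by keeping $k$ randomly chosen features. Lim and Durrant \cite{lim} showed that,
under a regularity condition, RS behaves as in the Johnson-Lindenstrauss lemma:
all distances among $N$ points are nearly preserved once $k$ is of order
$\log N$. Their reduction to a sampling problem takes a few lines. The
difficulty lies in the tail bounds that they then quote, above all Serfling's
inequality \cite{serfling}, and it is this part of the proof that we simplify.

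The idea is to condition on one feature being retained and then delete it. What
remains is RS with $k-1$ features out of $d-1$. Markov's inequality shows that
the original tail probability is smaller, by an explicit factor, than a tail
probability for the smaller problem. That factor is enough to pay for the change
in Serfling's exponent, so induction finishes the proof. The complete argument
is Lemma~\ref{lem:tail} together with the union bound in
Section~\ref{sec:main}, and it quotes no external result.

\section{Background and Motivation}
We first fix notation, and then recall what goes into the existing proof and
where the ingredients of ours come from. Throughout,
$\T_N=\{X_1,\ldots,X_N\}\subset\R^d$ is fixed and $1\le k\le d$ is an integer.

\subsection{Random Subspace Projection (RS)}
Let $I$ be a uniformly random $k$-element subset of $\{1,\ldots,d\}$. The RS
projection $P$ keeps the coordinates in $I$ and sets the others to zero. For
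$1\le c\le d$, call $Z\in\R^d$ \emph{$c$-regular} if
\[
\|Z\|_\infty^2\le \frac{c}{d}\,\|Z\|_2^2 .
\]
This is the condition of \cite{lim}; one of the same kind underlies the fast
transform of Ailon and Chazelle \cite{ailon}. As observed in \cite{lim},
$\|PZ\|_2^2/k$ is the mean of a sample drawn without replacement from the
population $Z_1^2,\ldots,Z_d^2$, and regularity bounds the range of this
population.

\subsection{Sampling Without Replacement}\label{sec:known}
Lim and Durrant obtain their first bound from two theorems of Hoeffding
\cite{hoeffding}: his inequality for independent summands, and his comparison of
sampling with and without replacement. Their second and stronger bound uses
Serfling's inequality. The simplest earlier proof of it that we know is
Serfling's own, as presented by Bardenet and Maillard
\cite[Section~2]{bardenet}. It has four parts:
\begin{enumerate}
\item show that the centred partial sums, suitably rescaled, are a martingale;
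\item prove Hoeffding's lemma on the moment generating function of a bounded
variable, and apply it conditionally to each increment;
\item estimate the resulting sum $\sum_{j\le k}(d-j)^{-2}$;
\item apply Markov's inequality to the exponential moment and optimize its
parameter.
\end{enumerate}
The recent refinement for weighted sums by Lee and Kim \cite[Lemma~4]{lee} uses
the same martingale and Hoeffding's lemma.

\subsection{Motivation}
Tails can also be bounded without exponential moments. Arratia and Baxendale
\cite[Lemma~2.1]{arratia} use the inequality
$x\,\pr\{Y\ge x\}\le\E[Y\mathbf 1_{\{Y\ge x\}}]$ to compare the tail of a
non-negative $Y$ with that of its size-biased version. They return to $Y$ by a
coupling and iterate, which gives bounds of Poisson type. Our step
\eqref{eq:markov} is the same inequality. For a population of zeros and ones,
iterating it amounts to the factorial moment method of Schmidt, Siegel and
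Srinivasan \cite{schmidt}; see also Linial and Luria \cite{linial}.

What we add is to treat the size-biased sample as a mixture of smaller instances
of the same problem, and to notice that Serfling's exact exponent then serves as
an induction hypothesis, for any bounded population. This one induction replaces
all four parts above.

\section{Theory}
The following are Theorems 1 and 2 of \cite{lim}, with the same constants and
with regularity assumed of the differences. Section~\ref{sec:discussion} explains
why that change is needed. The proofs are in the Appendix.

\begin{theorem}[Basic Bound]\label{thm:basic}
Suppose that every difference $X_i-X_j$ is $c$-regular. Let
$\epsilon,\delta\in(0,1]$ and
$k\ge\frac{c^2}{2\epsilon^2}\ln\frac{N^2}{\delta}$. With probability at least
$1-\delta$, all pairs $i,j$ satisfy
\begin{equation}\label{eq:jl}
(1-\epsilon)\|X_i-X_j\|_2^2\le\frac dk\|PX_i-PX_j\|_2^2
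\le(1+\epsilon)\|X_i-X_j\|_2^2 .
\end{equation}
\end{theorem}

\begin{theorem}[Without Replacement Bound]\label{thm:wor}
Theorem~\ref{thm:basic} remains true when the condition on $k$ is weakened to
\begin{equation}\label{eq:k}
\frac{k}{1-f_k}\ge\frac{c^2}{2\epsilon^2}\ln\frac{N^2}{\delta},
\qquad f_k:=\frac{k-1}{d}.
\end{equation}
\end{theorem}

The same proof covers two other choices of the vectors assumed regular.

\begin{corollary}[to the proof of either bound]\label{cor}
Let $\epsilon,\delta\in(0,1]$ and let $k$ satisfy \eqref{eq:k}.
\begin{enumerate}
\item[(a)] If every point $X_i$ is $c$-regular, then with probability at least
$1-\delta$, for all $i,j$,
\[
\Big|\frac dk\|PX_i-PX_j\|_2^2-\|X_i-X_j\|_2^2\Big|
\le\epsilon\,\big(\|X_i\|_2+\|X_j\|_2\big)^2 .
\]
\item[(b)] If the points are non-zero and every
$X_i/\|X_i\|_2\pm X_j/\|X_j\|_2$ is $c$-regular, then with probability at least
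$1-2\delta$, for all $i,j$,
\[
\Big|\frac dk(PX_i)^T(PX_j)-X_i^TX_j\Big|\le\epsilon\,\|X_i\|_2\|X_j\|_2 .
\]
\end{enumerate}
\end{corollary}

\noindent\emph{Comment on Corollary~\ref{cor}.} Part (a) has exactly the
hypothesis printed in \cite{lim}. Part (b) is the dot product bound of
\cite{lim}, with the hypothesis that polarization requires.

\subsection{Discussion of Bounds}\label{sec:discussion}
As printed, the theorems of \cite{lim} assert \eqref{eq:jl} when only the points
$X_i$ are $c$-regular. This is false. Take any $k\ge5$, $d=2k$,
$\epsilon=\delta=1/2$, and the two points
\[
X_1=(1,1,\ldots,1),\qquad X_2=(-1,1,\ldots,1).
\]
Both are $1$-regular, and both conditions on $k$ hold because $2\ln 8<5$. But
$\frac dk\|PX_1-PX_2\|_2^2$ is either zero or twice $\|X_1-X_2\|_2^2$, so
\eqref{eq:jl} fails for every $P$. The proof in \cite{lim} applies a bound for
one regular vector to the normalized differences. What it establishes is
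therefore Theorems~\ref{thm:basic} and~\ref{thm:wor} as stated here.

The simpler proof loses nothing in precision, and can in fact be pushed further.
Greene and Wellner \cite{greene} discuss Serfling's question of whether $f_k$ can
be raised to $(k-1)/(d-1)$. They also report a hypergeometric bound with $k/d$
in the exponent, with a prefactor and restrictions on the parameters. Keeping two
terms that our induction discards gives $k/d$ for every bounded population with
$d\ge75$ and $k<d$, so $f_k$ may then be replaced by $k/d$ in \eqref{eq:k}. We
record this in Section~\ref{sec:extra}; the theorems do not depend on it.

\section{Conclusions and Future Work}
Once their hypothesis is placed on the differences, both guarantees of Lim and
Durrant follow from Markov's inequality, applied to one feature at a time, and a
union bound. It would be interesting to know whether an equally short induction
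handles stratified or non-uniform sampling of the features.

\appendix
\section{Proofs of Bounds}
We need one lemma. Its statement is Serfling's inequality \cite{serfling}, which
we prove from scratch.

\begin{lemma}\label{lem:tail}
Let $a_1,\ldots,a_d\in[0,1]$ have mean $\mu$, let $I$ be a uniformly random
$k$-element subset of $\{1,\ldots,d\}$, and put $M:=\frac1k\sum_{i\in I}a_i$ and
$m:=d-k+1$. For every $t\ge0$,
\[
\pr\{M\ge\mu+t\}\le\exp(-2kd\,t^2/m).
\]
\end{lemma}

\begin{proof}
Put $p:=\mu+t$ and $A:=\{M\ge p\}$. We may assume $0<\mu<p\le1$, since otherwise
$t=0$ or $A$ is empty. From $4u(1-u)\le1$ we get
\begin{equation}\label{eq:log}
\ln\frac p\mu=\int_\mu^p\frac{\mathrm du}{u}\ge\int_\mu^p4(1-u)\,\mathrm du=2g,
\qquad g:=t^2+2t(1-p).
\end{equation}
We use induction on $k$. For $k=1$ we have $m=d$, and Markov's inequality gives
$\pr\{A\}\le\mu/p\le e^{-2t^2}$. Let $k\ge2$. Each index lies in $I$ with
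probability $k/d$, so
\begin{equation}\label{eq:markov}
p\,\pr\{A\}\le\E[M\mathbf 1_A]=\frac1d\sum_{i=1}^d a_i\,\pr\{A\mid i\in I\}
\le\mu\max_i\pr\{A\mid i\in I\}.
\end{equation}
Given $i\in I$, the rest of $I$ is a uniform sample of $k-1$ of the other $d-1$
indices, a problem with the same $m$. Put $K:=(k-1)(d-1)$. On $A$, the new sample
mean minus the new population mean is at least
\[
\frac{kp-a_i}{k-1}-\frac{d\mu-a_i}{d-1}
=\frac{(k-1)d\,t-(m-1)(a_i-p)}{K}.
\]
Let $s$ be the value of the right side at $a_i=1$, where it is smallest, and let
$s_+:=\max(s,0)$. Then $\pr\{A\mid i\in I\}\le\exp(-2Ks_+^2/m)$, by induction if
$s\ge0$ and trivially otherwise. Since $s_+^2\ge2st-t^2$ and $(k-1)(d+1)=kd-m$,
\begin{equation}\label{eq:square}
Ks_+^2\ge(kd-m)t^2-2(m-1)t(1-p)\ge kd\,t^2-mg .
\end{equation}
Combining \eqref{eq:log}, \eqref{eq:markov} and \eqref{eq:square},
\[
\pr\{A\}\le e^{-2g}\exp(-2kd\,t^2/m+2g)=\exp(-2kd\,t^2/m).\qedhere
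\]
\end{proof}

\subsection{Proof of Basic and Without Replacement Bounds}\label{sec:main}
This reduction is that of \cite{lim}. Assume \eqref{eq:k}, fix $Z\ne0$ and put
$a_l:=Z_l^2/\|Z\|_\infty^2\in[0,1]$. Then
$\frac dk\|PZ\|_2^2-\|Z\|_2^2=d\,\|Z\|_\infty^2(M-\mu)$. Apply
Lemma~\ref{lem:tail} with $t=\epsilon/c$ to the populations $(a_l)$ and
$(1-a_l)$. As $m/d=1-f_k$, we obtain
\begin{equation}\label{eq:one}
\Big|\frac dk\|PZ\|_2^2-\|Z\|_2^2\Big|\le\frac{\epsilon d}{c}\|Z\|_\infty^2
\end{equation}
except with probability at most
$2\exp\big(-\frac{2k\epsilon^2}{c^2(1-f_k)}\big)\le2\delta/N^2$. For $Z=0$,
\eqref{eq:one} always holds. By a union bound, with probability at least
$1-\delta$ it holds for all $\binom N2$ differences $Z=X_i-X_j$, $i<j$. For
$c$-regular $Z$ its right side is at most $\epsilon\|Z\|_2^2$. This proves
Theorem~\ref{thm:wor}, and Theorem~\ref{thm:basic} follows because
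$k/(1-f_k)\ge k$.\qed

\subsection{Proof of Corollary}
For (a), use the same event together with
$\|X_i-X_j\|_\infty\le\sqrt{c/d}\,(\|X_i\|_2+\|X_j\|_2)$. For (b), put
$U_i:=X_i/\|X_i\|_2$. With probability at least $1-2\delta$, \eqref{eq:one} holds
for the $N^2$ vectors $U_i+U_j$ ($i\le j$) and $U_i-U_j$ ($i<j$). The identity
$4x^Ty=\|x+y\|_2^2-\|x-y\|_2^2$ then gives
\[
\Big|\frac dk(PU_i)^T(PU_j)-U_i^TU_j\Big|
\le\frac\epsilon4\big(\|U_i+U_j\|_2^2+\|U_i-U_j\|_2^2\big)=\epsilon ,
\]
and we multiply by $\|X_i\|_2\|X_j\|_2$.\qed

\subsection{Comment on the Sampling Fraction}\label{sec:extra}
The following by-product is not used in the proofs above.

\begin{proposition}
If $k<d$ and $\max(k,d-k)\ge38$, then Lemma~\ref{lem:tail} holds with $n:=d-k$
in place of $m$. In particular this is so whenever $k<d$ and $d\ge75$.
\end{proposition}

\begin{proof}
Passing to the complement of $I$, the values $1-a_i$ and the deviation $kt/n$
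changes neither the event nor the claimed bound. So assume $k\le n$ and $n\ge38$,
and repeat the induction with $n$ fixed. With $z:=p+\mu-1$, the term discarded in
\eqref{eq:log} is $2h$, where
\[
h:=\frac12\ln\frac p\mu-g=\int_\mu^p\frac{(2u-1)^2}{2u}\,\mathrm du
\ge\frac t2\Big(z^2+\frac{t^2}3\Big).
\]
If $nh<t^2$, then $0\le z^2<2t/n-t^2/3\le3/n^2$. Hence $t<6/n$ and $z<2/n$, and
$2(1-p)=1-z-t>1-8/n\ge30/n>5t$. We therefore always have
\[
nh\ge t^2\qquad\text{or}\qquad 1-p>5t/2 .
\]
In both cases $g+h\ge(1+1/n)t^2$, which settles $k=1$. For $k\ge2$, keeping the
square discarded in the first inequality of \eqref{eq:square} gives
\[
Ks_+^2\ge kd\,t^2-ng-t^2+K(t-s_+)^2 .
\]
By \eqref{eq:markov} and induction, $\pr\{A\}\le\exp(-2g-2h-2Ks_+^2/n)$, so it
suffices to show $nh+K(t-s_+)^2\ge t^2$. This is clear if $nh\ge t^2$ or $s\le0$.
Otherwise $K(t-s)=n(1-p)-(k-1)t>3nt/2$, and $K\le2n^2$ gives
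$K(t-s)^2>9t^2/8$.
\end{proof}

\noindent\emph{Comment:} We have not optimized the threshold $38$, but some
restriction is needed: for $a=(1,0)$, $k=1$ and $t=1/2$ the probability is
$1/2>e^{-1}$. The method of Section~\ref{sec:known} cannot give the proposition,
because the matching bound $\E e^{\lambda(M-\mu)}\le e^{\lambda^2n/(8kd)}$ is
false for small $\lambda\neq0$. Indeed, for a population with equally many zeros
and ones, $M$ has variance $n/(4k(d-1))>n/(4kd)$.

\end{document}
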